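# The Price of Split-Free Outcome Weighted Learning: Minimax Regret over All Joint Policy–Nuisance Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

A treatment rule and the outcome model in its doubly robust score can be learned together, by one general Bayes update on one sample. We ask which loss this update should use, and whether any loss makes sample splitting unnecessary. Suppose that the propensity is known, the best rule has prior mass $e^{-k}$, and outcome models with mean squared residual at most $\sigma^2$ have prior mass $e^{-H}$, where $1\le k\le H\le n\sigma^2$. With sample splitting, the minimax regret has order $\mathsf r=\sigma\sqrt{k/n}$. We prove that the smallest worst-case regret of a joint update, over all pointwise losses and fixed learning rates, has order

$$\min\Bigl\{\sqrt{k/n},\ \mathsf r+\sqrt{\mathsf rH/n}\Bigr\}.$$

Joint learning therefore matches splitting exactly when $H\lesssim\sigma\sqrt{nk}$. Once $H\gtrsim\sqrt{nk}/\sigma$, no loss improves on the rate obtained by discarding the outcome model. The optimal rate is attained by adding a weak squared-residual term to the centered value loss. The lower bound needs no convexity, smoothness or unbiasedness of the loss. It holds for correctly specified priors in balanced trials, and it covers the Gibbs policy, the posterior mean rule and the joint posterior mode.

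## 1 Introduction

### 1.1 Background

An individualized treatment rule (ITR) chooses a treatment from a patient's covariates. Outcome weighted learning estimates such a rule by weighted classification (Zhao et al., 2012). Subtracting an outcome model from the reward reduces the variance of the weights (Zhou et al., 2017). Regret guarantees that reflect this reduction usually require the outcome model to be fitted on separate observations (Athey and Wager, 2021).

Ishikawa and Tamano (2026) take another route in their method PROWL. When the propensity is known, the doubly robust score is unbiased for every outcome model. They therefore put one prior on the policy and the nuisance together and apply a PAC-Bayes bound on the joint space. The maximizer of the bound is a general Bayes posterior that uses no sample splitting. They also propose a second joint posterior, based on a hinge loss.

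Validity of the bound does not tell us whether the joint posterior benefits from the outcome model. Unbiasedness makes the population value constant in the nuisance, so the value loss has no reason to prefer a good one. This raises a question about the whole construction: *what is the best loss on the joint space, and is it as good as splitting the sample?*

We answer this question up to constant factors, in four parts:

1. The exact-value posterior of PROWL can lose the entire variance reduction, however its learning rate is selected.
2. A simple two-term loss recovers the full reduction up to nuisance complexity $\sigma\sqrt{nk}$, and part of it beyond that point.
3. No pointwise loss does better. This is our main result.
4. The obstruction disappears if the two terms are evaluated on different halves of the sample.

### 1.2 Related Work

General Bayes updating is due to Bissiri et al. (2016). It has been applied to treatment choice and contextual bandits through PAC-Bayes bounds (Kitagawa et al., 2022; Sakhi et al., 2023) and through a squared-loss form of welfare maximization (Kato, 2026). Javurek et al. (2026) study general Bayes posteriors with cross-fitted nuisances. The joint update considered here is that of Ishikawa and Tamano (2026).

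Sample splitting yields oracle rates under weak conditions on the nuisance (Athey and Wager, 2021; Foster and Syrgkanis, 2023). It can be omitted under stability conditions (Chen et al., 2022) or Donsker-type conditions (van der Laan, 2026). The negative results closest to ours concern particular estimators. Examples are least-squares adjustment with many covariates (Lei and Ding, 2021) and the plug-in and first-order estimators analyzed by McGrath and Mukherjee (2022). Such results leave open whether another objective would remove the bias. We optimize over the objective and obtain matching bounds. We know of no earlier result of this kind.

Structure-agnostic lower bounds (Balakrishnan et al., 2023; Gu et al., 2026) apply to every procedure, so they do not separate split from split-free learning. Robins and Ritov (1997) prove an impossibility result for methods that ignore a complicated known propensity. Our losses may use the propensity, and it equals $1/2$ in our lower bound.

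We borrow several tools. The upper bound uses a localized prior (Catoni, 2007; Lever et al., 2013), and the idea of adjusting outcomes without reference to treatment labels (Rosenbaum, 2002). The hard instances have incidental parameters in the sense of Neyman and Scott (1948). The extension to posterior modes uses the Gumbel-max identity (see Maddison et al., 2014).

### 1.3 Organization of the Article

Section 2 defines the model and the class of joint learners. Section 3 states the results, and Section 4 discusses their scope. Appendix A collects auxiliary lemmas. All proofs are in Appendix B.

## 2 Preliminaries

### 2.1 Problem Setup

The data are $n\ge2$ independent copies of $Z=(X,A,R)$. The covariate $X$ takes values in an uncountable Borel set $\mathcal X$, the treatment $A$ in $\{-1,1\}$, and the reward $R$ in $[0,1]$.

**Assumption 1 (Known propensity and overlap).** The propensity $\pi(a\mid x)=\mathbb P(A=a\mid X=x)$ is known and is at least $\varepsilon\in(0,1/2]$.

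Let $\mu_a(x)=\mathbb E[R\mid X=x,A=a]$. The value of an ITR $d$ is $V(d)=\mathbb E[\mu_{d(X)}(X)]$.

In the setting of Ishikawa and Tamano (2026), $R$ stands for the certified reward and $V$ for the certified value, which bounds the latent value from below. Our lower bounds also apply to the latent value, since the certificate may be zero and the reward exact.

### 2.2 Policy and Nuisance Classes

A policy parameter $\beta\in\mathcal B$ gives a score $f_\beta$ and a rule $d_\beta=\operatorname{sgn}f_\beta$. A nuisance parameter $\alpha\in\mathcal A$ gives a function $\nu_\alpha=(\nu_{1,\alpha},\nu_{-1,\alpha}):\mathcal X\to[0,1]^2$. All maps are jointly measurable. Write $\theta=(\beta,\alpha)$ and

$$\Gamma_a^\alpha(Z)=\nu_{a,\alpha}(X)+\frac{\mathbb 1\{A=a\}}{\pi(a\mid X)}\{R-\nu_{a,\alpha}(X)\}.$$

The advantage $D_\alpha=\Gamma_1^\alpha-\Gamma_{-1}^\alpha$ depends on the nuisance through a single function:

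$$D_\alpha(Z)=\frac{A\{R-m_\alpha(X)\}}{\pi(A\mid X)},\qquad m_\alpha=\pi(-1\mid\cdot)\,\nu_{1,\alpha}+\pi(1\mid\cdot)\,\nu_{-1,\alpha}.$$

The prior is a product $\Pi_0=\Pi_{\mathcal B}\otimes\Pi_{\mathcal A}$.

**Assumption 2 (Prior mass).**

(i) Some maximizer $\beta^\circ$ of $V(d_\beta)$ satisfies $\Pi_{\mathcal B}(\{\beta^\circ\})\ge e^{-k}$.

(ii) $\Pi_{\mathcal A}\{\alpha:\mathbb E[(R-m_\alpha(X))^2]\le\sigma^2\}\ge e^{-H}$.

Unless stated otherwise, we assume

$$0<\sigma\le1,\qquad 1\le k\le H\le n\sigma^2. \tag{1}$$

Thus the nuisance is at least as complex as the policy, but it can still be learned to the noise level.

An *instance* consists of a data distribution, the two classes and their priors. Let $\mathcal I$ be the set of instances satisfying Assumptions 1 and 2. Our lower bounds use only the subset $\mathcal I_0$ on which:

- $\pi\equiv1/2$, both parameter sets are finite, and $f_\beta=d_\beta$;
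- one parameter $\alpha$ of prior mass at least $e^{-H}$ has $\nu_\alpha=(\mu_1,\mu_{-1})$ and mean squared residual at most $\sigma^2$.

The regret of a learned rule is $\operatorname{Reg}(\hat d)=V(d_{\beta^\circ})-\mathbb EV(\hat d)$.

### 2.3 Joint Learners

A loss is *pointwise* if it has the form

$$\ell(\theta;Z)=\varphi\bigl(f_\beta(X),\nu_\alpha(X),\pi(1\mid X),Z\bigr)$$

for a measurable real-valued $\varphi$. The function $\varphi$ is fixed before the instance and may depend arbitrarily on $(n,k,H,\sigma,\varepsilon)$. In particular, it absorbs the learning rate. Its joint posterior is

$$\hat Q(\mathrm d\theta)\propto\exp\Bigl\{-\sum_{i=1}^n\ell(\theta;Z_i)\Bigr\}\Pi_0(\mathrm d\theta). \tag{2}$$

The class contains both PROWL losses, finite working log-likelihoods, clipped or smoothed value losses, second-moment penalties, and their linear combinations.

We consider three deployments:

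- the *Gibbs policy* $d_{\hat Q}$, which draws $\theta$ from $\hat Q$ and has value $\int V(d_\beta)\,\mathrm d\hat Q$;
- the *mean rule* $\operatorname{sgn}\int f_\beta\,\mathrm d\hat Q$;
- the *MAP rule*, which on finite spaces minimizes $\sum_i\ell(\theta;Z_i)-\log\Pi_0(\{\theta\})$ jointly over $\theta$.

The two rates to be compared are

$$\mathsf r_{\rm split}=\sigma\sqrt{\frac kn},\qquad \mathsf r_{\rm joint}=\min\{1,\tau\}\sqrt{\frac kn},\qquad\text{where }\tau^2=\sigma^2+\frac{\sigma H}{\sqrt{nk}}.$$

## 3 Main Results

We first examine the exact-value loss (Section 3.1). We then give a better loss (Section 3.2), prove that it is optimal (Section 3.3), and compare it with splitting (Section 3.4).

### 3.1 The Exact-Value Posterior

After rescaling the learning rate, the exact-value posterior of PROWL is (2) with $\ell=-\eta\,\Gamma^\alpha_{d_\beta(X)}(Z)$.

**Proposition 1 (No variance reduction from the value loss).**

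(i) For fixed $\eta$, the posterior law of $\alpha$ given $\beta$ does not depend on the rewards.

(ii) There is an instance in $\mathcal I_0$ on which all three deployments have regret at least $c\sqrt{k/n}$, for every data-dependent choice of $\eta>0$. Here $c>0$ is universal.

The proof is in Appendix B.1. By part (i), a different loss is needed if the rewards are to identify a good outcome model.

### 3.2 An Optimal Joint Loss

For $\eta,\gamma>0$, define

$$\ell_{\eta,\gamma}(\theta;Z)=-\frac\eta2\,d_\beta(X)D_\alpha(Z)+\gamma\{R-m_\alpha(X)\}^2. \tag{3}$$

The first term is the value loss, centered at the average of the two arms. The second fits the nuisance without using the treatment label.

**Theorem 2 (Regret of the two-term posterior).** Let Assumptions 1 and 2(ii) hold with any $H\ge0$. Suppose that $4\gamma+\eta/\varepsilon\le1$ and $4\eta^2\le\varepsilon\gamma$. For every distribution $Q_0$ on $\mathcal B$, the posterior with loss (3) satisfies

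$$V(d_{Q_0})-\mathbb EV(d_{\hat Q})\le\frac{\operatorname{KL}(Q_0\|\Pi_{\mathcal B})+16\gamma^2n\sigma^2}{\eta n}+\frac\eta{\varepsilon^2}\Bigl(2\sigma^2+\frac H{\gamma n}\Bigr). \tag{4}$$

Under (1), the choices

$$\gamma=\frac1{8\sigma}\sqrt{\frac kn},\qquad\eta=\frac\varepsilon{4\tau}\sqrt{\frac kn}$$

give regret at most $7\varepsilon^{-1}\tau\sqrt{k/n}$ on $\mathcal I$. If $\tau>1$, replacing $m_\alpha$ by zero and taking $\eta=(\varepsilon/4)\sqrt{k/n}$ gives regret at most $7\varepsilon^{-1}\sqrt{k/n}$.

The proof is in Appendix B.2. In (4), the nuisance complexity is not added to the policy's Kullback–Leibler term. It appears as an excess variance $H/(\gamma n)$. Reusing the sample instead costs $16\gamma^2n\sigma^2$ in complexity, which is why $\gamma$ is kept small.

### 3.3 A Lower Bound for Every Joint Loss

**Theorem 3 (No pointwise loss does better).** There is a universal $c>0$ with the following property. For all parameters satisfying (1), every pointwise loss, and each of the three deployments,

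$$\sup_{\mathcal I_0}\operatorname{Reg}(\hat d)\ge c\,\mathsf r_{\rm joint}.$$

The proof is in Appendix B.3. It treats the loss as an unknown table and tests it against a family of priors.

The mechanism is as follows. To reduce variance, the loss must favor correct nuisance values by some amount $\kappa$ per observation. A treatment effect then moves the nuisance posterior differently in the two arms, which biases their comparison in proportion to $\kappa$. A wrong nuisance with prior advantage $e^H$ survives on about $H/\kappa$ observations, so weakening the preference does not reduce the total bias. The main work is to show that every loss with small regret must have this structure.

### 3.4 Comparison with Sample Splitting

**Proposition 4 (The unrestricted benchmark).**

(i) In (2), use the loss $\{R-m_\alpha(X)\}^2$ on the first $\lceil n/2\rceil$ observations and the loss $-\eta d_\beta(X)D_\alpha(Z)/2$ on the rest, with $\eta=(\varepsilon/\sigma)\sqrt{k/n}$. The Gibbs policy has regret at most $6\varepsilon^{-1}\mathsf r_{\rm split}$ on $\mathcal I$.

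(ii) Every learner, even one that is given the priors, has worst-case regret at least $\mathsf r_{\rm split}/17$ on $\mathcal I_0$.

The proof is in Appendix B.4. This is the familiar rate from the sample-splitting literature, which we verify under our prior-mass conditions. Combining it with Theorems 2 and 3 gives the following.

**Corollary 5 (The price of split-free learning).** Up to constants depending only on $\varepsilon$,

$$\inf_{\text{all learners}}\sup_{\mathcal I}\operatorname{Reg}\asymp\mathsf r_{\rm split},\qquad\inf_{\text{pointwise }\ell}\sup_{\mathcal I}\operatorname{Reg}(d_{\hat Q})\asymp\mathsf r_{\rm joint}.$$

Within the range (1), there are three regimes.

| Nuisance complexity | Best joint regret | Meaning |
|---|---|---|
| $H\le\sigma\sqrt{nk}$ | $\sigma\sqrt{k/n}$ | as good as splitting |
| $\sigma\sqrt{nk}\le H\le\sqrt{nk}/\sigma$ | $\sigma^{1/2}k^{1/4}H^{1/2}n^{-3/4}$ | partial variance reduction |
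| $H\ge\sqrt{nk}/\sigma$ | $\sqrt{k/n}$ | no gain from the outcome model |

For example, take $k=1$, $\sigma=n^{-1/6}$ and $H=n^{2/3}$. Splitting gives regret of order $n^{-2/3}$, while every joint loss has worst-case regret of order at least $n^{-1/2}$.

**Remark 1 (The split cannot be made a parameter).** Suppose each observation receives one of two pointwise losses $\ell_1,\ell_2$, according to a label that is itself a parameter with a fair-coin prior. Integrating out the labels gives (2) with the pointwise loss $-\log\{(e^{-\ell_1}+e^{-\ell_2})/2\}$. Theorem 3 therefore applies to the resulting Gibbs policy.

## 4 Discussion

Exact unbiasedness for every nuisance makes a joint PAC-Bayes bound valid, but it does not make joint learning efficient. Below the threshold $H\asymp\sigma\sqrt{nk}$, the remedy is to change the loss to (3). Above it, the limitation belongs to the form of the update (2).

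Theorem 3 concerns a single additive objective fixed in advance. It does not cover two-stage plug-in methods, leave-one-out corrections, losses tailored to the prior, or losses tuned on the data. In particular, the experiments of Ishikawa and Tamano (2026) plug in ridge estimates of the nuisance, whereas our results concern the joint posteriors in their theory.

The hard instances use a constrained policy class and a discrete covariate law chosen after the loss. Some freedom in the covariate law is essential. Under a fixed continuous law, a loss could read a fold label from the digits of $X$, which is sample splitting.

The constant in Theorem 3 is not explicit, and the weights in Theorem 2 use $\sigma$ and $H$. Adapting to these quantities, and treating the range $H>n\sigma^2$, remain open.

## Appendix A: Additional Theory

### A.1 PAC-Bayes Tools

Since $e^y\le1+y+y^2$ for $|y|\le1$,

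$$\log\mathbb Ee^{Y-\mathbb EY}\le\mathbb EY^2\qquad\text{whenever }|Y|\le1. \tag{5}$$

**Lemma 6 (Gibbs comparison).** Let $\Pi'$ be a random distribution on $\mathcal A$, let $W$ be a bounded random function of $\theta$, and let $\Lambda>0$. Put $P=\Pi_{\mathcal B}\otimes\Pi'$ and $Q\propto\exp\{\Lambda V(d_\beta)+W\}P$. If $\mathbb E\int W\,\mathrm d(Q_0\otimes\Pi')=0$, then

$$\Lambda\{V(d_{Q_0})-\mathbb EV(d_Q)\}\le\operatorname{KL}(Q_0\|\Pi_{\mathcal B})+\mathbb E\log\int e^W\mathrm dP.$$

The proof is in Appendix B.5. The lemma allows the nuisance prior to depend on the data.

### A.2 Tools for the Lower Bound

**Lemma 7 (Two-valued sums).** Consider a sequence of balanced trials. Let $\mathbb P(X\in I)=t/n\le1/2$ with $t\to\infty$. For deterministic $z=(z_1,z_{-1})$ with average $\bar z$, put $\Sigma=\sum_i\mathbb 1\{X_i\in I\}z_{A_i}$.

(i) $\mathbb P(\Sigma\ge t\bar z)\ge1/2-o(1)$.

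(ii) If $\liminf\mathbb P(|\Sigma|\le B)>0$ for deterministic $B>0$, then $t|\bar z|+\sqrt t\,\|z\|=O(B)$.

(iii) If $\mathbb P(\Sigma\ge c_0)\to1$ for a constant $c_0>0$, then $t\bar z\ge c_0$ eventually, and $\Sigma/(t\bar z)\to1$ in probability.

**Lemma 8 (Maximization imitates integration).** For every distribution $\Pi$ on a finite set, there is a random distribution $\tilde\Pi$ such that:

(i) $\mathbb P\{\tilde\Pi(\alpha)<\Pi(\alpha)^2/M^4\}\le3/M$ for each $\alpha$ and each $M\ge1$;

(ii) for any positive functions $u_1,u_{-1}$ independent of $\tilde\Pi$,

$$\frac12\log\frac{\max_\alpha\tilde\Pi(\alpha)u_1(\alpha)^2}{\max_\alpha\tilde\Pi(\alpha)u_{-1}(\alpha)^2}=\log\frac{\int u_1\,\mathrm d\Pi}{\int u_{-1}\,\mathrm d\Pi}+G,\qquad\mathbb E|G|\le4.$$

**Lemma 9 (Rigidity of ratios of linear forms).** Consider sequences of probability vectors $w,w'$ and zero-sum vectors $z\ne0$ and $z'$, all of one fixed dimension. Suppose that

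$$\frac{q\cdot z}{q\cdot w}-\frac{q\cdot z'}{q\cdot w'}=o(\|z\|)$$

for every fixed strictly positive probability vector $q$. Then $w-w'\to0$.

These lemmas are proved in Appendices B.6–B.8. Lemma 9 is what lets us dispense with regularity assumptions on the loss.

## Appendix B: Proofs

### B.1 Proof of Proposition 1

The only term of $\Gamma_a^\alpha$ that contains $R$ is $\mathbb 1\{A=a\}R/\pi(a\mid X)$. It does not involve $\alpha$, so it cancels from the conditional posterior. This proves (i).

For (ii), put $b=\lfloor k\rfloor$, $t=n/(2b)\ge1/2$ and $\delta=1/(80\sqrt t)\le\sigma$. Take a balanced trial with $b$ blocks, each consisting of two points of mass $1/(2b)$. The rule equals $\beta_j\in\{-1,1\}$ on block $j$.

At the first point of block $j$, the reward is zero and the nuisance is $(\alpha_j,\alpha_j)$ with $\alpha_j\in\{0,1\}$. At the second, the reward is $\delta\mathbb 1\{A=1\}$ and the nuisance is correct. With uniform priors, this instance lies in $\mathcal I_0$.

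Let $S_j$ be the sum of the treatments observed at the first point, and let $M_j$ count the observations at the second. The posterior factorizes over blocks, with factors

$$\exp\bigl\{\eta\bigl(\delta M_j\mathbb 1\{\beta_j=1\}-\alpha_j\beta_jS_j\bigr)\bigr\}.$$

The odds of $\beta_j=1$ are $\exp\{\eta(\delta M_j-S_j)\}$. If $S_j>\delta M_j$, then for every $\eta>0$ the mean and MAP rules choose the wrong action, and the Gibbs policy does so with probability at least $1/2$.

The variable $S_j$ is symmetric, with $\mathbb ES_j^2=t$ and $\mathbb ES_j^4\le t+3t^2\le5t^2$. The Paley–Zygmund inequality gives $\mathbb P(S_j>\sqrt t/2)\ge1/20$. Markov's inequality gives $\mathbb P(M_j\ge40t)\le1/40$. Hence $\mathbb P(S_j>\delta M_j)\ge1/40$. Each wrong block costs $\delta/(2b)$, so the regret is at least $\delta/160$. ∎

### B.2 Proof of Theorem 2

Put

$$\bar m(x)=\mathbb E[R\mid X=x],\qquad\xi=R-\bar m(X),\qquad g_\alpha=m_\alpha-\bar m,\qquad\omega=\frac A{2\pi(A\mid X)}.$$

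Given $X$, both $\xi$ and $\omega$ have mean zero. Also $|\omega|\le1/(2\varepsilon)$ and $\mathbb E[\omega^2\mid X]\le1/(2\varepsilon)$. The value $V(d)$ equals $\mathbb E[d(X)\omega\xi]$ plus a constant. Finally,

$$\mathbb E(R-m_\alpha(X))^2=\mathbb E\xi^2+\mathbb Eg_\alpha(X)^2,$$

so $\mathbb E\xi^2\le\sigma^2$.

Let $J(\alpha)=\sum_ig_\alpha(X_i)^2$ and $M(u)=\int e^{-uJ}\mathrm d\Pi_{\mathcal A}$. Define $\Pi'\propto e^{-\gamma J}\Pi_{\mathcal A}$, which depends on the data only through $X_{1:n}$. Expanding (3) shows that $\hat Q$ has the form in Lemma 6, with $\Lambda=\eta n$ and $W=W_1+W_2$, where

$$W_1=\eta\sum_i\bigl\{d_\beta(X_i)\omega_i\xi_i-\mathbb E[d_\beta(X)\omega\xi]\bigr\},\qquad W_2=\sum_ig_\alpha(X_i)\bigl\{2\gamma\xi_i-\eta d_\beta(X_i)\omega_i\bigr\}.$$

Here $W_1$ is centered and free of $\alpha$, and $W_2$ is centered given $X_{1:n}$. Thus the lemma applies. By Cauchy–Schwarz,

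$$\log\int e^W\mathrm dP\le\frac12\log\int e^{2W_1}\mathrm d\Pi_{\mathcal B}+\frac12\log\int e^{2W_2}\mathrm dP. \tag{6}$$

By (5) and Jensen's inequality, the first term has expectation at most $n\eta^2\sigma^2/(2\varepsilon^2)$.

The summands of $2W_2$ are bounded by $4\gamma+\eta/\varepsilon\le1$. Their conditional second moments are at most $32\gamma^2\mathbb E[\xi_i^2\mid X_i]+ug_\alpha(X_i)^2$, where $u=4\eta^2/\varepsilon\le\gamma$. Therefore

$$\mathbb E\Bigl[\int e^{2W_2}\mathrm dP\Bigm|X_{1:n}\Bigr]\le\exp\Bigl\{32\gamma^2\sum_i\mathbb E[\xi_i^2\mid X_i]\Bigr\}\frac{M(\gamma-u)}{M(\gamma)}.$$

Jensen's inequality gives $M(\gamma-u)\le M(\gamma)^{1-u/\gamma}$. Restricting the integral to the set in Assumption 2(ii) and applying Jensen's inequality again gives $-\mathbb E\log M(\gamma)\le H+\gamma n\sigma^2$. The second term of (6) thus has expectation at most

$$16\gamma^2n\sigma^2+\frac{2\eta^2}\varepsilon\Bigl(\frac H\gamma+n\sigma^2\Bigr).$$

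Since $2/\varepsilon\le1/\varepsilon^2$, inequality (4) follows.

The stated weights satisfy both conditions because $k\le n\sigma^2$ and $\tau\ge\sigma$. Take $Q_0$ to be the point mass at $\beta^\circ$. The two terms of (4) are then at most $5\varepsilon^{-1}\tau\sqrt{k/n}$ and $2\varepsilon^{-1}\tau\sqrt{k/n}$. The last claim is the same calculation for the single nuisance $m\equiv0$, with $\sigma=1$ and $H=0$. ∎

### B.3 Proof of Theorem 3

Suppose that no universal constant works. Then there is a sequence of parameters and losses, with one fixed deployment, whose worst-case regret on $\mathcal I_0$ is $o(\mathsf r_{\rm joint})$. All limits refer to this sequence. Each estimate below is proved for arbitrary sequences of auxiliary choices and along arbitrary subsequences, so it is uniform in those choices.

Put

$$b=\lfloor k\rfloor,\qquad S=\frac{n\sigma^2}b,\qquad N=\min\Bigl\{\frac nb,\frac{H\sqrt S}{3b}\Bigr\},\qquad h=\frac N{\sqrt S}.$$

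Then $\mathsf r_{\rm joint}\asymp(b/n)\sqrt{S+N}$ and $\mathsf r_{\rm split}\asymp(b/n)\sqrt S$. Proposition 4(ii), whose proof is independent of this one, forces $N/S\to\infty$. Writing $\ll$ for a ratio tending to zero, we have

$$1\ll\sqrt N\ll h\le S\ll N\le n/b,\qquad3bh\le H. \tag{7}$$

Choose $T$ with $1\ll T\ll\sqrt N$ such that the worst-case regret is $o(bT/n)$. Let $K=\lceil\sqrt{N/S}\rceil$ and $\mathcal G=\{0,1/K,\dots,1\}$.

**Notation for the loss.** For each $x$, consider the finite table

$$\varphi\bigl(f,\nu,\tfrac12,(x,a,\rho)\bigr),\qquad f,a\in\{-1,1\},\quad\nu\in\mathcal G^2,\quad\rho\in\mathcal G.$$

The space of tables is a countable union of cubes of side $1/(100n)$. Hence infinitely many $x$ have tables within $1/(100n)$ of a single table $\varphi_0(f,\nu,a,\rho)$, entry by entry. We use only such points.

Set $g_f(\nu,a,\rho)=e^{-\varphi_0(f,\nu,a,\rho)}$ for the Gibbs and mean rules, and $g_f=e^{-\varphi_0/2}$ for the MAP rule. For a law $p$ on $\mathcal G^2$, define

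$$F_a(p,\rho)=\log\sum_\nu p(\nu)g_{-1}(\nu,a,\rho),\qquad\Delta_a(p,\rho)=\log\frac{\sum_\nu p(\nu)g_1(\nu,a,\rho)}{\sum_\nu p(\nu)g_{-1}(\nu,a,\rho)}.$$

We identify a point of $\mathcal G^2$ with its point mass, and write $\mathbf 0=(0,0)$ and $\mathbf 1=(1,1)$. For a reward pair $r=(r_1,r_{-1})\in\mathcal G^2$, put

$$\Phi(p,r)=\frac12\sum_a\{F_a(p,r_a)-F_a(r,r_a)\},\qquad e_a(p,r)=\Delta_a(p,r_a)-\Delta_a(r,r_a),$$

and $\bar e=(e_1+e_{-1})/2$. Thus $\Phi$ compares the fit of $p$ with that of the true nuisance. The quantity $e_a$ is the error that $p$ causes in one observation's contribution to the policy log-odds.

**Step 1: the test instances.** Call $(t,r)$ *admissible* if $0<t\le N/4$ and $t(r_1-r_{-1})^2\le S$. Given an admissible pair, a law $p$ and a sign $s$, construct a balanced trial with $b$ blocks. Each block has three regions.

- The *probe* has mass $t/n$, spread evenly over $n^3$ points, and reward $r_A$. With prior probability $1/(1+e^h)$, the nuisance equals $r$ throughout the probe. Otherwise its values at the points are independent draws from $p$.
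- The *mirror* is one point of mass $t/n$, with reward $r_{-A}$ and a known correct nuisance.
- The *signal* is one point of mass $T/n$, with reward $\mathbb 1\{A=s\}$ and a known correct nuisance.

The score equals $\beta_j\in\{-1,1\}$ on block $j$, and $\beta_j=s$ has prior probability $2/5$. All priors are independent across blocks. The remaining mass is placed on one point with reward zero, nuisance zero and score one.

The best rule has prior mass $(2/5)^b\ge e^{-k}$. The true nuisance has prior mass at least $e^{-3bh}\ge e^{-H}$, and its mean squared residual is at most $(b/n)(S/2+T/4)\le\sigma^2$. So the instance lies in $\mathcal I_0$.

The treatment effects of the probe and the mirror cancel. Each block with $\hat\beta_j\ne s$ therefore costs exactly $T/n$, and the error probability, averaged over blocks, tends to zero.

With probability tending to one, no probe point of a given block is observed twice. Let $n_a$ count that block's probe observations in arm $a$, and let $\psi(y)=\log(1+e^y)$. Integrating out the nuisance, the probe's contribution to the log-odds computed from $g$ is

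$$L=\sum_an_a\Delta_a(r,r_a)+\psi(y+u)-\psi(y), \tag{8}$$

where

$$y=h+\sum_an_a\{F_a(p,r_a)-F_a(r,r_a)\},\qquad u=\sum_an_ae_a(p,r).$$

Write $L'$ and $L_s$ for the contributions of the mirror and the signal. We claim that

$$\mathbb P\{s(L+L'+G+L_s)\ge1/10\}\to1, \tag{9}$$

where $G=O_P(1)$ does not depend on $s$.

For the Gibbs and mean rules, take $G=0$. The actual posterior log-odds are within $1/50$ of $L+L'+L_s-s\log(3/2)$. If the event in (9) fails, the rule errs with conditional probability at least $1/2$. That event has the same probability in every block, which proves (9).

For the MAP rule, replace the nuisance prior in every block by one common draw of $\tilde\Pi$ from Lemma 8. By part (i) with $M^4=e^h/4$, the truth keeps mass at least $e^{-3h}$ per block with probability tending to one. The instance then remains in $\mathcal I_0$. By part (ii), the MAP decision is the sign of a quantity within $1/100$ of $L+L'+G+L_s-(s/2)\log(3/2)$. Averaging over $\tilde\Pi$ proves (9).

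**Step 2: consequences of correct decisions.** For fixed $t$, couple all the instances by using the same $(X_i,A_i)$. Adding (9) for the two signs gives $L_1-L_{-1}\ge1/5$ with probability tending to one. Let $r^+=(1,0)$ and $r^-=(0,1)$, and define

$$\lambda=\frac12\sum_a\{\Delta_a(r^+,r^+_a)-\Delta_a(r^-,r^-_a)\}.$$

Lemma 7(iii) gives $\lambda T\ge1/5$ and $L_1-L_{-1}=O_P(\lambda T)$.

By (9), $L+L'+G$ lies in $[-L_1,-L_{-1}]$ with probability tending to one. This interval does not depend on $(r,p)$. Hence *the values of $L+L'$ for any two choices of $(r,p)$ differ by $O_P(\lambda T)$.*

First compare $(r,p)=(\mathbf 1,\mathbf 1)$ with $(\mathbf 0,\mathbf 0)$, at $t=N/4$. Lemma 7(ii), applied to the union of the probe and the mirror, gives

$$\Delta_a(\mathbf 1,1)-\Delta_a(\mathbf 0,0)=o(\lambda). \tag{10}$$

Next compare $(r,p)$ with $(r,r)$. By (8), $|\psi(y+u)-\psi(y)|\le B$ with probability tending to one, where $B=\lambda(T\sqrt N)^{1/2}=o(\lambda\sqrt N)$. We deduce that, for admissible $(t,r)$ with $t\to\infty$,

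$$t|\bar e(p,r)|+\sqrt t\,\max_a|e_a(p,r)|=o(\lambda\sqrt N) \tag{11}$$

under either of the conditions

$$\text{(a)}\quad h+t\Phi(p,r)\ge\lambda\sqrt N,\qquad\qquad\text{(b)}\quad t\log\{1/p(r)\}\le h/2.$$

Indeed, $\psi'\ge1/2$ on $[0,\infty)$. Under (a), Lemma 7(i) gives $y\ge\lambda\sqrt N$ with probability at least $1/2-o(1)$. On that event, $|\psi(y+u)-\psi(y)|\ge\min\{|u|,y\}/2$.

Under (b), both $y$ and $y+u$ are at least $h-(n_1+n_{-1})\log\{1/p(r)\}$. This is nonnegative with probability at least $1/2$, by Markov's inequality. On that event, $|\psi(y+u)-\psi(y)|\ge|u|/2$.

In both cases $|u|\le2B$ with probability at least $1/2-o(1)$, and Lemma 7(ii) yields (11).

**Step 3: the scale $\lambda$ is bounded.** Call $p$ *calibrated at $r$* if $\bar e(p,r)=o(\lambda)$. If $p$ is calibrated at the four corners $\{0,1\}^2$, then

$$e_a(p,\mathbf 1)-e_a(p,\mathbf 0)=a\lambda+o(\lambda). \tag{12}$$

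To see this, let $j_a=\Delta_a(p,1)-\Delta_a(p,0)$. By (10), the left side of (12) is $j_a+o(\lambda)$. Calibration at $\mathbf 0$ and $\mathbf 1$ gives $j_1+j_{-1}=o(\lambda)$. Calibration at $r^+$ and $r^-$ gives $j_1-j_{-1}=2\lambda+o(\lambda)$. This proves (12).

For such a $p$, it follows that some $\mathbf c\in\{\mathbf 0,\mathbf 1\}$ satisfies

$$e_1(p,\mathbf c)\,e_{-1}(p,\mathbf c)<0,\qquad\min_a|e_a(p,\mathbf c)|\ge\lambda/3. \tag{13}$$

Now let $p$ be uniform on the corners. It is calibrated there, by (11) under condition (b) with $t=h/3$. Take $\mathbf c$ from (13). Since $p(\mathbf c)=1/4$,

$$F_a(p,\mathbf c_a)-F_a(\mathbf c,\mathbf c_a)\ge-\log4+\max\{0,-e_a(p,\mathbf c)\}.$$

Thus $\Phi(p,\mathbf c)\ge\lambda/6-\log4$. If $\lambda\to\infty$ along a subsequence, condition (a) holds with $t=N/4$, and (11) contradicts (13). Hence $\lambda=O(1)$.

By (7), $\lambda\sqrt N=o(h)$. Therefore *(11) holds whenever $t\Phi(p,r)\ge-h/2$.* Taking $t$ to be a small constant multiple of $h$, which is admissible for every $r$, gives

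$$\Phi(p,r)\ge-O(1)\ \Longrightarrow\ p\text{ is calibrated at }r. \tag{14}$$

Taking $t=N/4$ gives, eventually and for $\mathbf c\in\{\mathbf 0,\mathbf 1\}$,

$$|e_1(p,\mathbf c)|\ge\lambda/3\ \Longrightarrow\ \Phi(p,\mathbf c)<-2h/N. \tag{15}$$

**Step 4: the nuisance weights barely depend on the reward.** Define

$$\mathcal M=\{\nu\in\mathcal G^2:\Phi(\mathbf 0,\nu)\le0\}.$$

These are the nuisance values that fit their own rewards at least as well as $\mathbf 0$ does. We prove that

$$\Phi(\mathbf 0,\mathbf 1)<-2h/N,\qquad\Phi(\mathbf 1,\mathbf 0)<-2h/N,\qquad e_1(\mathbf 1,\mathbf 0)=-\lambda+o(\lambda). \tag{16}$$

In particular, $\mathbf 0,\mathbf 1\in\mathcal M$. We also prove that, for $\nu,\nu'\in\mathcal M$ and $r\in\mathcal G^2$,

$$\Phi(\nu,r)\ge-O(1),\qquad F_a(\nu,\cdot)-F_a(\nu',\cdot)\text{ is }O(1)\text{ and has oscillation }o(1)\text{ on }\mathcal G. \tag{17}$$

Let $\{0,1\}\subset\mathcal G'\subset\mathcal G$, with $\mathcal G'$ of bounded size. Pass to a subsequence on which its size is constant, and label its elements. Let $p_0$ be uniform on $\mathcal V=(\mathcal G')^2$. For $\rho\in\mathcal G'$, define vectors indexed by $\mathcal V$:

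$$w_{a\rho}(\nu)=\frac{g_{-1}(\nu,a,\rho)}{\sum_{\nu'\in\mathcal V}g_{-1}(\nu',a,\rho)},\qquad z_{a\rho}(\nu)=\frac{g_1(\nu,a,\rho)}{\sum_{\nu'\in\mathcal V}g_1(\nu',a,\rho)}-w_{a\rho}(\nu).$$

A fixed strictly positive law $q$ on $\mathcal V$ has $\Phi(q,r)\ge\log q(r)$ for $r\in\mathcal V$. By (14), both $q$ and $p_0$ are calibrated on $\mathcal V$, so

$$\sum_a\{\Delta_a(q,r_a)-\Delta_a(p_0,r_a)\}=o(\lambda)\qquad(r\in\mathcal V).$$

Varying one coordinate of $r$ shows that

$$\Delta_a(q,\rho)-\Delta_a(p_0,\rho)=\log\Bigl(1+\frac{q\cdot z_{a\rho}}{q\cdot w_{a\rho}}\Bigr)$$

is independent of $\rho$ up to $o(\lambda)$. This logarithm is bounded for fixed $q$. Hence the ratio inside it is also independent of $\rho$ up to $o(\lambda)$.

Take $\mathbf c=(\rho_0,\rho_0)$ from (13) for $p_0$, passing to a subsequence on which it is fixed. By (15),

$$0\ge\Phi(p_0,\mathbf c)=-\frac12\sum_a\log\{|\mathcal V|\,w_{a\rho_0}(\mathbf c)\}.$$

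So $w_{a\rho_0}(\mathbf c)\ge|\mathcal V|^{-2}$ for both arms. Moreover,

$$z_{a\rho_0}(\mathbf c)=w_{a\rho_0}(\mathbf c)\bigl[\exp\{-e_a(p_0,\mathbf c)\}-1\bigr].$$

Since $\lambda=O(1)$, (13) gives $\|z_{a\rho_0}\|\gtrsim\lambda$. Lemma 9 now yields

$$w_{a\rho}-w_{a\rho_0}\to0\qquad\text{for all }a\text{ and all }\rho\in\mathcal G'. \tag{18}$$

Call $\nu\in\mathcal V$ *visible* if all the weights $w_{a\rho}(\nu)$ stay bounded away from zero. By (18), $\mathbf c$ is visible. For $\nu,r\in\mathcal V$,

$$\Phi(\nu,r)=\frac12\sum_a\log\frac{w_{ar_a}(\nu)}{w_{ar_a}(r)}.$$

Thus a visible $\nu$ has $\Phi(\nu,r)\ge-O(1)$. If in addition $\Phi(\nu,r)\le0$, then both weights $w_{ar_a}(r)$ are bounded away from zero, and $r$ is visible by (18).

In particular, $\mathbf c$ is calibrated at the corners, by (14). Let $\mathbf c'$ be the other element of $\{\mathbf 0,\mathbf 1\}$. Since $e_a(\mathbf c,\mathbf c)=0$, (12) gives $|e_1(\mathbf c,\mathbf c')|=\lambda+o(\lambda)$. By (15), $\Phi(\mathbf c,\mathbf c')<-2h/N$, so $\mathbf c'$ is visible. Applying the same argument to $\mathbf c'$ proves (16).

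Because $\mathbf 0$ is visible, so is every element of $\mathcal M\cap\mathcal V$. Also,

$$F_a(\nu,\rho)-F_a(\nu',\rho)=\log\{w_{a\rho}(\nu)/w_{a\rho}(\nu')\}.$$

We may choose $\mathcal G'$ to contain the coordinates of any given $\nu,\nu',r$ and any two given rewards. Hence (17) follows from visibility and (18).

**Step 5: the strength of the nuisance fit.** By Jensen's inequality, $\Phi(p,r)\ge\sum_\nu p(\nu)\Phi(\nu,r)$. By (14) and (17), every law on $\mathcal M$ is therefore calibrated at every $r$.

For laws $p,p'$ on $\mathcal M$, write $\delta_a=\Delta_a(p,\cdot)-\Delta_a(p',\cdot)$. Then

$$\delta_1(r_1)+\delta_{-1}(r_{-1})=2\{\bar e(p,r)-\bar e(p',r)\}. \tag{19}$$

The right side is $o(\lambda)$, so $\delta_a(\rho)=a\,\delta_1(0)+o(\lambda)$ for all $a$ and $\rho$.

Call $\nu,\nu'\in\mathcal M$ *separated* if $|\Delta_1(\nu,0)-\Delta_1(\nu',0)|\ge2\lambda/5$. Such a pair eventually satisfies

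$$|\Delta_a(\nu,\rho)-\Delta_a(\nu',\rho)|\ge\lambda/3\qquad\text{for all }a,\rho. \tag{20}$$

By (16), $\mathbf 0$ and $\mathbf 1$ are separated, and every element of $\mathcal M$ is separated from at least one of them.

Let $\kappa$ be the largest oscillation on $\mathcal G$ of $F_a(\nu,\cdot)-F_a(\nu',\cdot)$, over both arms and all $\nu,\nu'\in\mathcal M$. For $\nu\in\mathcal M$, the function $\chi_\nu(r)=\Phi(\nu,r)-\Phi(\mathbf 0,r)$ has oscillation at most $\kappa$ on $\mathcal G^2$. By (16), $\chi_{\mathbf 1}(\mathbf 1)>2h/N$ and $\chi_{\mathbf 1}(\mathbf 0)<-2h/N$. Together with (17), this gives

$$4h/N\le\kappa=o(1). \tag{21}$$

We next show that

$$\Phi(p,r)\ge-3\kappa\qquad\text{for every law }p\text{ on }\mathcal M\text{ and every }r\in\mathcal G^2. \tag{22}$$

Let $\nu\in\mathcal M$. Since $\chi_\nu(\nu)\ge0$, we have $\chi_\nu\ge-\kappa$ everywhere. Since $\chi_{\mathbf 1}(\mathbf 0)<0$, we have $-\Phi(\mathbf 0,\mathbf 1)=\chi_{\mathbf 1}(\mathbf 1)\le\kappa$.

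Choose $\mathbf c\in\{\mathbf 0,\mathbf 1\}$ separated from $\nu$. By (15) and (20), $\Phi(\nu,\mathbf c)<0$. Hence $\chi_\nu(\mathbf c)\le\kappa$, and so $-\Phi(\mathbf 0,\nu)=\chi_\nu(\nu)\le2\kappa$. For $r\notin\mathcal M$, we have $\Phi(\mathbf 0,r)>0$ by definition.

Thus $\Phi(\mathbf 0,r)\ge-2\kappa$ for all $r$, and $\Phi(\nu,r)=\chi_\nu(r)+\Phi(\mathbf 0,r)\ge-3\kappa$. Jensen's inequality gives (22).

**Step 6: the contradiction.** Take $t=h/(6\kappa)$. By (21), $t\to\infty$ and $t\le N/24$. The pair $(t,r)$ is therefore admissible whenever $|r_1-r_{-1}|\le1/K$. By (22), estimate (11) applies to every such $r$ and every law $p$ on $\mathcal M$. Since $\sqrt N/h=\sqrt{S/N}\le2/K$, it gives

$$\bar e(p,r)=o(\lambda\kappa\sqrt N/h)=o(\lambda\kappa/K).$$

Use (19) at $r=(\rho,\rho)$, and again after raising one coordinate by $1/K$. The difference shows that $\delta_a$ changes by $o(\lambda\kappa/K)$ between adjacent grid points. Summing over at most $K$ steps,

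$$\Delta_a(p,\cdot)-\Delta_a(p',\cdot)\text{ has oscillation }o(\lambda\kappa)\quad\text{for all laws }p,p'\text{ on }\mathcal M. \tag{23}$$

Any two elements of $\mathcal M$ are joined by a chain of at most three separated pairs. Hence there are a separated pair $\nu,\nu'$, an arm $a$ and rewards $\rho,\rho'$ such that $x=F_a(\nu,\cdot)-F_a(\nu',\cdot)$ satisfies $|x(\rho)-x(\rho')|\ge\kappa/3$.

Put $\delta=\Delta_a(\nu,\cdot)-\Delta_a(\nu',\cdot)$, and let $p$ be uniform on $\{\nu,\nu'\}$. From the definitions,

$$\Delta_a(p,\cdot)-\Delta_a(\nu',\cdot)=\psi(x+\delta)-\psi(x).$$

By (23), both this function and $\delta$ have oscillation $o(\lambda\kappa)$. Since $\psi$ is 1-Lipschitz, it follows that

$$\int_{x(\rho')}^{x(\rho)}\int_0^{\delta(\rho)}\psi''(y+u)\,\mathrm du\,\mathrm dy=o(\lambda\kappa).$$

But $\psi''$ is positive and continuous, $x=O(1)$ by (17), and $|\delta(\rho)|\ge\lambda/3$ by (20). The integral therefore has absolute value at least a constant multiple of $\kappa\min\{1,\lambda\}$. Since $\lambda=O(1)$, this is a contradiction. ∎

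### B.4 Proof of Proposition 4

For (i), let $n_1=\lceil n/2\rceil$, $n_2=n-n_1\ge n/3$ and $\mathcal R(\alpha)=\mathbb E(R-m_\alpha(X))^2$. Put $J(\alpha)=\sum_{i\le n_1}\{R_i-m_\alpha(X_i)\}^2$ and $\Pi'\propto e^{-J}\Pi_{\mathcal A}$.

Since $e^{-y}\le1-y/2$ on $[0,1]$, we have $\mathbb Ee^{n_1\mathcal R/2-J}\le1$ for each $\alpha$. Assumption 2(ii) and Jensen's inequality give $-\mathbb E\log\int e^{-J}\mathrm d\Pi_{\mathcal A}\le H+n\sigma^2$. Consequently,

$$\mathbb E\log\int e^{n_1\mathcal R/2}\,\mathrm d\Pi'\le H+n\sigma^2\le2n\sigma^2.$$

Apply Lemma 6 with $\Lambda=\eta n_2$, taking $W$ to be the centered sum of $\eta d_\beta D_\alpha/2$ over the remaining observations. By (5), given the first $n_1$ observations, $\mathbb Ee^W\le e^{un_1\mathcal R/2}$ with $u=\eta^2/(2\varepsilon^2)\le1$. Jensen's inequality then gives

$$\eta n_2\operatorname{Reg}\le k+2un\sigma^2=2k,$$

which proves (i).

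For (ii), we use Assouad's argument. Take a balanced trial on $b=\lfloor k\rfloor$ equally likely points, and let $\delta=\sqrt{b/n}/4$. For $s\in\{-1,1\}^b$, let $R/\sigma$ at point $j$ be Bernoulli with mean $(1+s_jA\delta)/2$. Use uniform priors on the $2^b$ rules and on the $2^b$ true regression pairs. These instances lie in $\mathcal I_0$ and share the same priors.

Flipping one $s_j$ changes the law of the sample by Kullback–Leibler divergence

$$\frac nb\,\delta\log\frac{1+\delta}{1-\delta}\le\frac3{16}.$$

By Pinsker's inequality, the total variation distance is below $1/3$. Averaged over $s$, any learner therefore errs at each point with probability at least $1/3$. Each error costs $\sigma\delta/b$, so the worst-case regret is at least $\sigma\delta/3\ge\mathsf r_{\rm split}/17$. ∎

### B.5 Proof of Lemma 6

The Donsker–Varadhan formula states that, for bounded $F$, the maximum of $\int F\,\mathrm dQ'-\operatorname{KL}(Q'\|P)$ over $Q'$ is $\log\int e^F\mathrm dP$, attained at $Q'\propto e^FP$. Apply it first to $F=\Lambda V+W$ and then to $F=W$:

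$$\begin{aligned}\Lambda V(d_{Q_0})+\int W\,\mathrm d(Q_0\otimes\Pi')-\operatorname{KL}(Q_0\|\Pi_{\mathcal B})&\le\Lambda V(d_Q)+\int W\,\mathrm dQ-\operatorname{KL}(Q\|P)\\&\le\Lambda V(d_Q)+\log\int e^W\mathrm dP.\end{aligned}$$

Taking expectations finishes the proof. ∎

### B.6 Proof of Lemma 7

If $z=0$, parts (i) and (ii) are trivial and the hypothesis of (iii) fails. Otherwise, $\Sigma$ has mean $t\bar z$, and its variance

$$\varsigma^2=t(z_1^2+z_{-1}^2)/2-t^2\bar z^2/n$$

is of order $t\|z\|^2$. Its summands are uniformly $o(\varsigma)$. By Lindeberg's theorem, $(\Sigma-t\bar z)/\varsigma$ converges in law to a standard normal variable. This gives (i).

For (ii), if $\varsigma/B\to\infty$ along a subsequence, then $\mathbb P(|\Sigma|\le B)\to0$ along it. Hence $\varsigma=O(B)$, and Chebyshev's inequality gives $t|\bar z|=O(B)$.

The hypothesis of (iii) forces $(t\bar z-c_0)/\varsigma\to\infty$, which implies both conclusions. ∎

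### B.7 Proof of Lemma 8

Let $E_\alpha$ be independent standard exponential variables. Put $Y_\alpha=\Pi(\alpha)/E_\alpha$ and $\tilde\Pi(\alpha)=Y_\alpha^2/\sum_{\alpha'}Y_{\alpha'}^2$.

Since $\mathbb P(Y_\alpha>y)\le\Pi(\alpha)/y$, we have $\mathbb E\min\{Y_\alpha^2,M^2\}\le2M\Pi(\alpha)$. Markov's inequality gives $\mathbb P(\sum_\alpha Y_\alpha^2\ge M^2)\le2/M$. Also $\mathbb P(E_\alpha>M)\le1/M$. These two bounds prove (i).

For (ii), a minimum of independent exponential variables is exponential, with rate equal to the sum of the rates. Hence, for $f\in\{-1,1\}$,

$$\max_\alpha Y_\alpha u_f(\alpha)=\frac1{E'_f}\int u_f\,\mathrm d\Pi,$$

where $E'_f$ is standard exponential. Thus $G=\log E'_{-1}-\log E'_1$, and $\mathbb E|\log E'_f|\le2$. ∎

### B.8 Proof of Lemma 9

Divide $z$ and $z'$ by $\|z\|+\|z'\|$. Every subsequence has a further subsequence along which all four vectors converge. Denote the limits by the same letters. They satisfy

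$$(q\cdot z)(q\cdot w')=(q\cdot z')(q\cdot w)$$

for every strictly positive probability vector $q$. By homogeneity this holds on an open set, so it is an identity of polynomials in $q$.

The limits $z$ and $z'$ are not both zero, so the identity shows that neither is zero. The irreducible polynomial $q\cdot w$ divides one of the two factors on the left. It cannot divide $q\cdot z$, because the entries of $w$ sum to one and those of $z$ sum to zero. Hence $w'$ is proportional to $w$. Both sum to one, so $w'=w$. ∎
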